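# Combining Conflicting Causal Judgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker has collected conflicting causal models from several experts. To choose an intervention, she needs one model, or a probability on models. We ask two things of the rule she uses. It should retain every coarser model that all the experts' models refine, and its conclusions should not change when the experts describe the same situation using more variables. We prove that the only such rules are *linear pools*, which pick an expert with fixed probabilities and adopt that expert's entire model. This holds for causal graphs and for structural equations, even if the experts agree on the temporal order of the variables. It also holds approximately, with bounds that depend on neither the number of experts nor the number of variables. We extend the exact result to graphs with hidden confounders, and find all deterministic rules for graphs on a fixed set of at least four variables. Finally, we show that compromise becomes possible if the combined model may add causal paths that have no net effect.

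## 1. Introduction

A policymaker wants to end a famine, and asks several experts which interventions would do so. Each expert answers with a causal model. The models conflict, and the data behind them are not available. She would like a combined model that draws on what each expert knows. Is there a principled way to construct one?

For probabilistic judgments, the corresponding question has been studied at length (Genest and Zidek, 1986). For causal judgments, the basic result is due to Bradley, Dietrich, and List (2014) (BDL). They show that a rule for combining acyclic graphs into an acyclic graph must be a dictatorship if it decides each edge by a separate vote and is neutral between accepting and rejecting the edge.

Alrajeh, Chockler, and Halpern (2020) (ACH) argue that neutrality is unreasonable. They define when one model *dominates* another, meaning that it says the same things in more detail. They use this notion to merge compatible models, and handle conflict by placing a probability on the merged models. They offer this as a way around BDL's theorem. Friedenberg and Halpern (2018) and Zennaro and Ivanovska (2018) propose other methods.

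BDL's theorem does leave a lot of room. It says nothing about rules that are not neutral, that look at the whole graph, or that return a probability. It rests on cycles, so it does not apply if the experts agree on the temporal order of the variables. Moreover, voting edge by edge is hard to motivate, since whether an effect is direct depends on which variables are in the model.

In this paper, we characterize the rules that respect ACH's notion of detail. We have two desiderata. *Unanimity* says that if all the experts' models are more detailed versions of some model, then so is the combined model. *Stability* says that if each expert adds detail, the combined judgment about the original variables stays the same. Our main theorem is that a rule satisfies both if and only if it is a linear pool. Such a rule never produces a model that no expert proposed, and it cannot give extra weight to experts who corroborate one another. We assume neither neutrality nor edge-by-edge voting, and a combined graph need not even be acyclic.

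The theorem follows from a fact that does not mention rules at all. However the experts disagree, they can add detail to their models in such a way that *what they all agree on already implies that one of their original models is entirely correct*.

We also examine the limits of the theorem. For graphs, Unanimity is needed only for agreements about four variables, and three are not enough. Hidden confounders do not help, and a fixed finite set of variables lets a deterministic rule depart from dictatorship in at most one edge. Structural equations do offer a way out. If Unanimity is required of predictions but not of causal paths, there is a stable deterministic rule that treats all experts equally.

Several earlier ideas are relevant. Stability is a causal analogue of Arrow's (1963) independence of irrelevant alternatives, which Barberà and Sonnenschein (1978) study for randomized rules. It also resembles the marginalization property that McConway (1981) uses to characterize linear pools of probabilities. His property concerns arbitrary coarsenings of the space of events, while ours concerns only the omission of variables. Similar conditions have been studied for consensus trees (Barthélemy, McMorris, and Powers, 1992; Bryant, Francis, and Steel, 2017).

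The impossibility theorems of Pennock and Wellman (1999) for Bayesian networks and of Endriss and Grandi (2017) for graphs assume, as BDL do, that states, tables, or edges are combined one at a time. Our hypotheses are of a different kind, and our theorem does not formally contain theirs. Encoding one constraint by others that a rule must preserve is a familiar idea in the algebraic approach to aggregation (Szegedy and Xu, 2015).

Section 2 reviews causal models, and Section 3 introduces the desiderata. Section 4 proves the main theorem. Section 5 treats fixed sets of variables and hidden confounders, with proofs in the appendices. Section 6 gives the positive result, and Section 7 concludes.

## 2. Causal Models

We use the models of Halpern and Pearl (2005). The policymaker faces one particular situation, so we fix the values of the exogenous variables and substitute them into the equations.

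Variables come from an infinite supply $\Omega$, and each ranges over $\{0,\dots,r-1\}$ for a fixed $r\ge2$. A *causal model* $M$ on a finite nonempty set $V\subseteq\Omega$ has an equation $Y=F_Y$ for each $Y\in V$, where $F_Y$ is a function of the other variables. Its graph $G(M)$ has an edge $X\to Y$ if $F_Y$ depends on $X$, and must be acyclic. We write $X\leadsto Y$ if there is a directed path from $X$ to $Y$. A *causal formula* $[\vec X\gets\vec x]\varphi$ says that $\varphi$, a Boolean combination of events $Y=y$, holds after the variables $\vec X$ are set to $\vec x$.

We assume that the experts see the current situation, and disagree only about what interventions would do. We can then name the values so that every variable is currently 0. Thus $F_Y(0,\dots,0)=0$ throughout.

An expert may also supply only a *causal graph*, that is, a directed acyclic graph on $V$. This is BDL's setting.

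**Definition 2.1 [Restriction].** Let $W\subseteq V$. If $G$ is a directed graph on $V$, then $G|W$ has an edge between distinct $X,Y\in W$ whenever $G$ has a directed path from $X$ to $Y$ with no interior node in $W$. If $M$ is a model on $V$, then $M|W$ is the model whose equation for $Y\in W$ gives the value of $Y$ in $M$ when the variables in $W-\{Y\}$ are set.

The equations of $M|W$ are obtained by substituting out the other variables. This gives the following standard facts (see Bongers et al., 2021).

- Every edge of $G(M|W)$ is an edge of $G(M)|W$.
- $M$ and $M|W$ satisfy the same causal formulas about $W$.
- For both models and graphs, restricting in two stages gives the same result as restricting in one.

**Definition 2.2 [Refinement].** A model $M$ *refines* a model $N$ on $W$ if $M|W=N$ and $G(M)|W=G(N)$. A graph $G$ refines a graph $G'$ on $W$ if $G|W=G'$.

Refinement is transitive. In ACH's terminology, $M$ refines $N$ if it strongly dominates $N$ with respect to every variable of $N$. The two conditions above are their MI3 and MI1, and their MI2 is vacuous here.

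One way to refine a model is to insert a new variable $Z$ as a *relay* on an edge $X\to Y$. We add the equation $Z=X$ and replace $X$ by $Z$ in the equation for $Y$.

We consider two settings. In the *unrestricted setting*, the experts may report any model or graph. In the *temporal setting*, $\Omega$ has a dense linear order without endpoints (think of rational time stamps), and all the experts' edges point forward in time. Unless we say otherwise, our results hold in both.

## 3. Rules for Combining Models

Fix $k\ge2$ experts. A *profile* on $V$ is a tuple $\vec M=(M_1,\dots,M_k)$ of models on $V$. A profile $\vec M^+$ refines $\vec M$ if each $M_i^+$ refines $M_i$. A *rule* $f$ assigns to each profile on $V$ a probability on the models on $V$. We view $f(\vec M)$ as a random model.

*Graph rules* are defined in the same way, except that we allow their outputs to have cycles. All the definitions below also apply to graphs. ACH let the experts use different variables. A rule for that more general problem must still handle our profiles, and our results constrain it there.

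**Definition 3.1 [Common ground].** The *common ground* of $\vec M$ is the set of models that every $M_i$ refines. A model *respects* the common ground if it refines all these models.

We have two desiderata.

- *Unanimity:* with probability 1, $f(\vec M)$ respects the common ground of $\vec M$.
- *Stability:* if $\vec M^+$ refines the profile $\vec M$ on $V$, then $f(\vec M^+)|V$ has the same distribution as $f(\vec M)$.

Unanimity applies only to sets of variables about which the experts agree completely. Stability prevents whoever chooses the variables from thereby choosing the policy.

**Definition 3.2 [Linear pool].** A rule is a *linear pool* if there is a probability vector $(w_1,\dots,w_k)$ such that, on every profile, the rule picks $i$ with probability $w_i$ and returns $M_i$. It is a *dictatorship* if some $w_i$ is 1.

Linear pools clearly satisfy both desiderata. Two other natural rules do not.

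**Example 3.3.** BDL and ACH discuss experts who disagree on how political conflict ($P$) and crop yield ($Y$) affect famine ($F$). Expert 1 has the graph $P\to Y\to F$, and expert 2 has $P\to F\gets Y$. The graph $P\to F$ is in their common ground. If we keep the edges that a strict majority accepts, only $Y\to F$ remains. The combined graph then denies that conflict affects famine, which both experts assert. ∎

**Example 3.4.** ACH assign a reliability $p_i$ to each expert. Each nonempty set $I$ of mutually compatible experts gets probability proportional to $\prod_{i\in I}p_i/(1-p_i)$. Models on the same variables are compatible just when they are identical, so this rule satisfies Unanimity on our profiles.

Take reliabilities $0.8$, $0.8$, and $0.9$. Suppose that experts 1 and 2 say $F=P$, while expert 3 says $F=0$. Then $[P\gets1](F=1)$, which says that ending the conflict ends the famine, has probability $24/33$.

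Now add the variable $Y$. Expert 1 says $Y=P$ and $F=Y$, expert 2 says $Y=0$ and $F=\max(P,Y)$, and expert 3 says $Y=0$ and $F=Y$. Nobody has changed their prediction about the intervention. Yet its probability of success falls to $8/17$, so the rule is not stable. ∎

## 4. Characterizing the Rules

### 4.1. When the common ground leaves no room for compromise

**Example 4.1.** Suppose that expert 1 has the graph $X\to A\to B\to Y$ and expert 2 has $X\to B\to A\to Y$. Their common ground includes $X\to A\to Y$ and $X\to B\to Y$. A graph that refines both has a path from $X$ to $Y$, and every such path contains both $A$ and $B$. The only acyclic graphs on these variables with this property are those of the two experts. ∎

The next theorem says that every disagreement can be refined into one of this kind. Unlike the example, it requires no disagreement about temporal order.

**Theorem 4.2.** *Every profile $\vec M$ on $V$ has a refinement $\vec M^+$, with $O(k|V|)$ variables, such that every model that respects the common ground of $\vec M^+$ refines one of $M_1,\dots,M_k$. The same holds for graphs, even if the graph that respects the common ground may have cycles.*

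**Proof.** The idea is to give all the experts one large model that contains a copy of each $M_j$. They will disagree only about which copy the original variables belong to.

*The construction.* Add two new variables $o$ and $o'$, with constant equations, to every $M_i$, and include them in $V$. Let $F_v^j$ be the equation for $v$ in $M_j$. The *frame* $\Phi$ is the following model on a set $U$ of new variables. Here $u,v$ range over $V$ and $j,l$ range over the experts.

$$
\begin{aligned}
s^*&=s_v=d_v=0, & x_{vj}&=\max(s^*,s_v),\\
a_{vj}&=\max\big(x_{vj},\,F_v^j((b_{uj})_{u\ne v})\big), & b_{vj}&=\max(a_{vj},d_v),\\
y_{vj}&=\max\big(b_{vj},\,\max_{u,\;l\ne j}x_{ul}\big), & e_v&=\max_j a_{vj},\\
t_v&=\max_j y_{vj}, & t^*&=\max_{v,j}y_{vj}.
\end{aligned}
$$

Since $F_v^j$ vanishes at 0, the parents of $a_{vj}$ are exactly $x_{vj}$ and those $b_{uj}$ for which $u$ is a parent of $v$ in $M_j$. Every other variable depends on all the variables in its equation. Thus, for each $v$, there are $k$ parallel *tracks*
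$$s_v\to x_{vj}\to a_{vj}\to b_{vj}\to y_{vj}\to t_v .$$
The tracks with index $j$ together simulate $M_j$. We call the edges $x_{ul}\to y_{vj}$, for $l\ne j$, *cross edges*.

To obtain $M_i^+$ from $\Phi$, insert three relays on the $i$th track of each $v$. They are a new variable $p_v$, the variable $v$ itself, and a new variable $q_v$, as in Figure 1.

```
                 s*                    d_v
                 ↓                      ↓
s_v -> [p_v] -> x_vi -> a_vi -> [v] -> b_vi -> y_vi -> [q_v] -> t_v
                         ↓                      ↓
                        e_v                     t*
```
*Figure 1: The $i$th track of $v$ in $M_i^+$. Relays are in brackets, and edges between tracks are omitted.*

Let $L_i$ be the frame with only the relays $v\in V$ inserted in these positions. Then $M_i^+$ refines $L_i$. Moreover, $L_i$ refines $M_i$. Indeed, interventions on $V$ leave every $x_{vj}$ and $d_v$ at 0, and the only paths between variables of $V$ with no interior node in $V$ are the paths $u\to b_{ui}\to a_{vi}\to v$.

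In the temporal setting, put the variables $s^*,s_v,d_v$ first, then the $p_v$, and then the $x_{vj}$. Put $a_{vj}$ just before $v$ and $b_{vj}$ just after it. Finish with the $y_{vj}$, then the $q_v$, and then $e_v,t_v,t^*$. All edges then point forward.

*The common ground.* A *chain* is a model in which the first variable is 0 and each later variable copies its predecessor. We claim that the common ground of $\vec M^+$ includes:

- **C1.** the frame $\Phi$;
- **C2.** the chains $(s_v,p_v)$, $(p_v,e_v)$, $(d_v,q_v)$, $(q_v,t_v)$, $(s_v,v)$, and $(p_v,v,q_v)$;
- **C3.** the models with no edges on $\{s^*,p_v\}$, $\{q_v,t^*\}$, $\{v,e_v\}$, and $\{d_v,v\}$;
- **C4.** the model with no edges on $\{p_u,q_v\}$, whenever $u\ne v$ and at least one of $u,v$ is $o$ or $o'$.

C1 holds because each expert has only inserted relays. For the rest, consider paths in $M_i^+$. A path that uses an edge $b_{vj}\to a_{uj}$ stays on tracks with index $j$ that belong to descendants of $v$ in $M_j$, until it reaches a sink. So it never returns to a variable indexed by $v$. A path from $p_u$ that uses a cross edge reaches some $y_{vj}$ with $j\ne i$, whose children are sinks. Together with Figure 1, these observations give C3, C4, and the graphs in C2.

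The first observation also shows that interventions on the variables of a chain in C2 leave the term $F_v^j$ at 0 for every $j$. So the equations along the chain are maxima, each of whose inputs is either 0 or the value being passed on. This gives the equations in C2.

*What the common ground implies.* Let $N$ respect the common ground, and let $H=G(N)$. From now on, $\leadsto$ refers to $H$. Call a directed walk *clear* if none of its interior nodes is in $U$. By C1, there is a clear walk from one frame variable to another exactly when $\Phi$ has the corresponding edge.

*Step 1: each $p_v$ and each $q_v$ is attached to a track.* By C2, there is a walk from $s_v$ through $p_v$ to $e_v$. Its first frame variable other than $s_v$ is a child $x_{vl}$ of $s_v$ in $\Phi$. If this variable came before $p_v$, we would have $s^*\leadsto p_v$, contradicting C3. So we can choose $l(v)$ with $p_v\leadsto x_{v,l(v)}$.

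Similarly, a walk from $d_v$ through $q_v$ to $t_v$ contains some $y_{vm}$. It cannot come after $q_v$, since $q_v\not\leadsto t^*$. So we can choose $m(v)$ with $y_{v,m(v)}\leadsto q_v$.

*Step 2: all these tracks have the same index.* If $l(u)\ne m(v)$, a cross edge gives $p_u\leadsto q_v$. By C4, for each original variable $v$,
$$l(o)=m(v)=l(o')=m(o)=l(v)=m(o').$$
Thus all the indices have a common value $j$.

*Step 3: every walk from $a_{vj}$ to $b_{vj}$ contains $v$.* Extend such a walk by a walk from $p_v$ to $a_{vj}$ and a walk from $b_{vj}$ to $q_v$. By the last chain in C2, the result contains $v$. If $v$ were on the first added piece, then $v\leadsto e_v$. If it were on the second, then $d_v\leadsto v$. Both contradict C3.

*Step 4: $H$ refines $G(L_j)$.* There is a clear walk from $a_{vj}$ to $b_{vj}$. By Step 3, there are therefore clear walks from $a_{vj}$ to $v$ and from $v$ to $b_{vj}$.

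A frame variable with a clear walk to $v$ also has one to $b_{vj}$, so it is $a_{vj}$, $d_v$, or $b_{vj}$. The last two would give $d_v\leadsto v$, so it is $a_{vj}$. Likewise, a frame variable reached from $v$ by a clear walk is $b_{vj}$, $e_v$, or $a_{vj}$. The last two would give $v\leadsto e_v$, so it is $b_{vj}$. Finally, no other $u\in V$ has a clear walk to $v$, for then $a_{uj}$ would have one too.

So the only edges at $v$ in $H|(U\cup V)$ are $a_{vj}\to v\to b_{vj}$. The edge $a_{vj}\to b_{vj}$ is absent by Step 3, and C1 determines all the other edges. Hence $H|(U\cup V)=G(L_j)$.

*Step 5: $N$ refines $L_j$.* The graph of $N|(U\cup V)$ is contained in $G(L_j)$. So its equations for $v$ and $b_{vj}$ have the form $v=g(a_{vj})$ and $b_{vj}=h(v,d_v)$. No other equation mentions a variable in $V$, so by C1 the other equations are those of $\Phi$.

Setting $s_v$ to $c$ makes $a_{vj}=c$ by C1, and makes $v=c$ by C2. Thus $g$ is the identity. By C1, $h$ is then the maximum. So $N$ refines $L_j$, and hence $M_j$.

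For a profile of graphs, apply the construction to the models in which each variable is the maximum of its parents (or 0, if it has none). Steps 1–4 use only graphs, and do not require $H$ to be acyclic. ∎

### 4.2. The main theorem

A policymaker may be content to satisfy the desiderata approximately. Say that $f$ is *$\varepsilon$-unanimous* if, on each profile, its output respects the common ground with probability at least $1-\varepsilon$. Say that $f$ is *$\delta$-stable* if the two distributions in the definition of Stability always differ by at most $\delta$ on each set of models.

Part (a) of the next theorem is the characterization, and part (b) says that it is robust. Part (c) is for a policymaker who cares about stability only for the probability that an intervention works. That probability must still be a weighted vote of the experts, with fixed weights.

**Theorem 4.3.** *Let $f$ be a rule for models or for graphs.*

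*(a) $f$ satisfies Unanimity and Stability if and only if it is a linear pool. In particular, a deterministic rule satisfies both if and only if it is a dictatorship.*

*(b) If $f$ is $\varepsilon$-unanimous and $\delta$-stable, then it returns a model that no expert proposed with probability at most $\varepsilon+\delta$. Moreover, there is a probability vector $w$ such that, for every profile $\vec M$ and every set $\mathcal A$ of models,*
$$\Big|\Pr\big(f(\vec M)\in\mathcal A\big)-\sum_{i:\,M_i\in\mathcal A}w_i\Big|\le2\varepsilon+4\delta.\tag{1}$$

*(c) If a rule for models is $\varepsilon$-unanimous, and is $\delta$-stable just for the sets defined by causal formulas, then there is a $w$ for which (1) holds for all such sets.*

**Proof.** Part (a) follows from (b) with $\varepsilon=\delta=0$. The first claim of (b) follows by applying $f$ to the refinement given by Theorem 4.2.

To find the weights, we use a *marker profile* $\vec K$ on a set $K=\{z_0,\dots,z_k\}$, with $z_0$ earliest. In $K_i$ we have $z_i=z_0$, and all other variables are 0. For a model $N$ on $K$, let $\iota(N)$ be the least $i\ge1$ such that $N$ satisfies $[z_0\gets1](z_i=1)$, or 1 if there is none. For graphs, use the condition $z_0\leadsto z_i$. Then $\iota(K_i)=i$. Let $w^K$ be the distribution of $\iota(f(\vec K))$.

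Suppose first that $\vec M$ is a profile on a set $V$ disjoint from $K$. Apply Theorem 4.2 to the profile in which expert $i$ has the disjoint union of $M_i$ and $K_i$. The resulting profile refines both $\vec M$ and $\vec K$. Let $N$ be the output of $f$ on it, and let $I=\iota(N|K)$. We have three estimates.

- With probability at least $1-\varepsilon$, $N$ refines the union of $M_j$ and $K_j$ for some $j$. In that case $I=j$, so $N|V=M_I$.
- The probabilities that $N|V\in\mathcal A$ and that $f(\vec M)\in\mathcal A$ differ by at most $\delta$.
- The distribution of $I$ differs from $w^K$ by at most $\delta$ on each set of experts.

Together they give (1), with weights $w^K$ and bound $\varepsilon+2\delta$.

Now fix $K$, put $w=w^K$, and let $V$ be arbitrary. Choose a second marker profile on a set $K'$ disjoint from $V\cup K$. Applying what we have just proved to $\vec K$, with marker $\vec K'$, shows that $w^K$ and $w^{K'}$ differ by at most $\varepsilon+2\delta$ on each set of experts. Applying it to $\vec M$, with marker $\vec K'$, then gives (1).

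For (c), note that each event $\iota(N)\in S$ is defined by a causal formula $[z_0\gets1]\varphi$. The proof uses stability only for such events and for $\mathcal A$. ∎

It follows that these desiderata exclude any wisdom of crowds. The probability that the combined model answers a question correctly is a weighted average of the experts' probabilities of doing so.

For models, the assumption that the experts agree on the current values cannot simply be dropped. Without it, a rule could return expert 1's model after cyclically permuting the values of every variable whose current value is disputed. This rule satisfies both desiderata.

### 4.3. How much unanimity is needed

The frame is large, and one might think that we ask too much by requiring large agreements to be preserved. For graphs, small ones suffice. Call $z$ a *bottleneck* for $(a,b)$ if $a\leadsto b$ and $z$ is an interior node of every directed path from $a$ to $b$. Call a rule *symmetric* if permuting the experts does not change its output.

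**Proposition 4.4.** *(a) A stable graph rule that satisfies Unanimity for graphs with at most four variables is a linear pool.*

*(b) In the temporal setting, there is a symmetric deterministic stable graph rule that satisfies Unanimity for graphs with at most three variables.*

**Proof.** For (a), we derive full Unanimity. By Stability, it suffices to show that $f(G,\dots,G)=G$. We may also assume that each node of $G$ has at most two parents, since replacing the edges into a node by a binary tree gives a refinement.

Let $H$ be the output. For distinct $a$ and $b$, the graphs $H$ and $G$ have the same restriction to the set consisting of $a$, $b$, and the parents of $b$ in $G$. If $a$ is not a parent of $b$, this restriction has no edge $a\to b$. Hence $H\subseteq G$. If $a$ is a parent, then $H$ has a path from $a$ to $b$ that avoids the other parent. Its last edge must be $a\to b$. So $H=G$.

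For (b), include the edge $a\to b$ if every expert has $a\leadsto b$ and no node is a bottleneck for $(a,b)$ in all their graphs. Suppose that every expert has $a\leadsto b$. Then $a$, the common bottlenecks in temporal order, and $b$ form a path in the output, since a common bottleneck for two consecutive nodes would also be one for $(a,b)$.

Moreover, every path from $a$ to $b$ in the output contains each common bottleneck $z$. Otherwise, one of its edges passes over $z$ in time. Some expert can connect the ends of that edge without using $z$, and so can connect $a$ to $b$ without using $z$.

Thus the restriction of the output to $W$ has the edge $a\to b$ if and only if every expert has $a\leadsto b$ and no common bottleneck is in $W$. This is Stability. If $|W|\le3$ and the experts agree on $W$, this condition describes their common graph. ∎

## 5. Fixed Variables and Hidden Confounders

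### 5.1. A fixed set of variables

Theorem 4.3 draws on an unlimited supply of variables, while BDL fix a finite set. So suppose now that $\Omega$ is finite, and consider deterministic graph rules in the unrestricted setting. Stability then amounts to Arrow's condition: the output's restriction to $W$ depends only on the experts' restrictions to $W$.

Call a pair $(a,b)$ *invisible* in a causal graph on $\Omega$ if $a\to z\to b$ for every other $z\in\Omega$. Then $a$ is the only source and $b$ is the only sink, so a graph has at most one invisible pair. Adding or deleting the edge $a\to b$ changes no restriction to a proper subset. This edge is the only freedom that a rule has.

**Theorem 5.1.** *(a) Suppose that $|\Omega|\ge4$. A deterministic graph rule $f$ satisfies Unanimity and Stability if and only if*

- *$f(G,\dots,G)=G$ for all $G$; and*
- *there is an expert $i$ such that $f(\vec G)=G_i$ for all $\vec G$, except that on profiles on all of $\Omega$ the two may differ in the edge joining an invisible pair of $G_i$.*

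*(b) If $|\Omega|=3$, a symmetric deterministic graph rule satisfies both desiderata.*

The proof is in Appendix A.

### 5.2. Hidden confounders

Definition 2.1 follows ACH in recording only directed paths. It is also common to record omitted common causes. A *mixed graph* is a causal graph together with bidirected edges $u\leftrightarrow v$. Its restriction to $W$ is its *latent projection* (Verma and Pearl, 1990; Richardson et al., 2023).

The directed edges of the restriction are as before. For $u\in W$, let $T_u$ consist of $u$ and the nodes outside $W$ that have a directed path to $u$ with no interior node in $W$. The restriction has the edge $u\leftrightarrow v$ if $T_u$ and $T_v$ intersect or are joined by a bidirected edge. Restricting in two stages again gives the same result as restricting in one. We define refinement and the desiderata using this notion of restriction.

**Theorem 5.2.** *With an infinite supply of variables, a rule for mixed graphs satisfies Unanimity and Stability if and only if it is a linear pool.*

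The proof is in Appendix B.

## 6. A Way to Compromise

Refinement has two parts, one about predictions and one about paths. Suppose that we keep only the first in the definition of Unanimity.

- *Predictive Unanimity:* if $M_i|W=N$ for all $i$, then $f(\vec M)|W=N$.

We show that this permits compromise. The idea is to vote on quantities that, unlike edges and equations, do not change when variables are omitted. They are the usual interaction contrasts of a factorial experiment, applied to additive shifts.

View the values as integers modulo $r$. For a vector $\sigma$ of values indexed by $V$, let $R^M(\sigma)$ be the solution of the equations $Y=F_Y+\sigma_Y$. Let $S(\sigma)=\{X:\sigma_X\ne0\}$, and let $\sigma_D$ agree with $\sigma$ on $D$ and be 0 elsewhere. For $\sigma\ne0$ and $Y\notin S(\sigma)$, define
$$\theta^M(\sigma,Y)=\sum_{D\subseteq S(\sigma)}(-1)^{|S(\sigma)-D|}\,R^M_Y(\sigma_D).$$

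A *table* is any assignment of values to these pairs $(\sigma,Y)$. Its graph has an edge $X\to Y$ if $X\in S(\sigma)$ for some nonzero entry $(\sigma,Y)$.

**Lemma 6.1.** *(a) The map $M\mapsto\theta^M$ is a bijection from the models on $V$ to the tables with acyclic graphs. It preserves the ancestor relation.*

*(b) The table of $M|W$ consists of the entries of $\theta^M$ with $S(\sigma)\cup\{Y\}\subseteq W$.*

**Proof.** We have $R^M(0)=0$, and $R^M_Y(\sigma)-\sigma_Y$ does not depend on $\sigma_Y$. So Möbius inversion shows that $R=R^M$ and $\theta=\theta^M$ satisfy
$$R_Y(\sigma)=\sigma_Y+\sum_{\emptyset\ne D\subseteq S(\sigma)-\{Y\}}\theta(\sigma_D,Y).\tag{2}$$
The inverse of $R^M$ sends $\vec z$ to $(z_Y-F_Y(\vec z))_{Y\in V}$. Thus the table determines $M$.

If $X\in S(\sigma)$ is not an ancestor of $Y$ in $M$, the terms defining $\theta^M(\sigma,Y)$ cancel in pairs. So every edge of the table joins an ancestor to a descendant in $M$, and the table is acyclic.

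Conversely, given an acyclic table, define $R$ by (2). Solving in topological order shows that $R$ is a bijection, and that $\sigma_X$ is determined by the coordinates of $R(\sigma)$ at $X$ and its ancestors in the table. So the sum in (2) is a function $F_Y$ of the coordinates of $R(\sigma)$ at the ancestors of $Y$. These functions vanish at 0, and form a model $M$ with $R^M=R$. This model has the given table and the same ancestor relation.

For (b), suppose that $S(\sigma)\subseteq W$. Then $R^M(\sigma)$ satisfies the unshifted equations of the variables outside $W$. Substituting these out shows that its coordinates in $W$ are $R^{M|W}(\sigma)$. ∎

**Theorem 6.2.** *(a) There is a symmetric deterministic rule for models that satisfies Stability and Predictive Unanimity. Its output has $X\leadsto Y$ only if every expert's model does.*

*(b) In the temporal setting, there is a symmetric deterministic rule that satisfies Stability and Predictive Unanimity, and returns $M$ whenever each entry of $\theta^M$ is supported by a strict majority.*

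**Proof.** For (a), keep the entries on which all the experts' tables agree, and set the others to 0. The graph of this table is contained in the graph of every expert's table, so it is acyclic. For (b), give each entry its majority value if it has one, and 0 otherwise. All edges of this table point forward in time.

In each case, return the model given by Lemma 6.1(a). By Lemma 6.1(b), the rule commutes with restriction. It also returns $N$ when every expert reports $N$. These two facts give Stability and Predictive Unanimity. ∎

In (b), different majorities may support different entries. So the rule can recover the true model although no expert has it.

**Example 6.3.** Give the experts of Example 4.1 the chains $(X,A,B,Y)$ and $(X,B,A,Y)$. The rule in (a) returns
$$X=0,\qquad A=X,\qquad B=X,\qquad Y=A+B-X.$$
Both experts say that $X$ has no effect on $Y$ once $A$ is fixed, and so does this model. But here the reason is that the edge $X\to Y$ cancels the path through $B$. ∎

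Theorem 4.3 shows that something like this is unavoidable. A rule that satisfies Stability and Predictive Unanimity, and is not a linear pool, must violate Unanimity. So it sometimes returns a model $N$ such that $N|W$ is in the common ground, but $G(N)|W$ has an edge that $G(N|W)$ lacks. That is, it posits a causal path that every expert denies, and that has no net effect when the other variables in $W$ are fixed.

## 7. Conclusions

A policymaker who faces conflicting causal models has three options, if she wants to keep the predictions on which the experts fully agree. She can average over the experts with fixed weights. She can let her conclusions depend on the level of detail, as ACH's rule does; this may be reasonable if she regards detail as evidence of reliability. Or she can accept models with additional paths that have no net effect. For rules that work with graphs alone and preserve the common ground, only the first two options remain.

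The refinements in our proofs are worst cases, and experts may rarely produce them. It would be useful to know which natural classes of models admit stable and unanimous rules other than linear pools. We also leave open the case where experts report only Markov equivalence classes, as many causal discovery algorithms do.

## Appendix A. Proof of Theorem 5.1

Both appendices use the following observation.

**Lemma A.1.** *Suppose that $H$ has the same ancestor relation as the causal graph $G$, and that every bottleneck for a pair in $G$ is a bottleneck for that pair in $H$. If $z\to z'$ is the only edge of $G$ out of $z$ and the only edge into $z'$, then the same is true in $H$.*

**Proof.** If $H$ has an edge $x\to z'$ with $x\ne z$, then $x\leadsto z'$ in $G$, with bottleneck $z$. This is a contradiction. Edges out of $z$ are handled symmetrically. Since $z\leadsto z'$ in $H$, the edge $z\to z'$ is present. ∎

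The "if" direction of Theorem 5.1(a) follows from the remarks on invisible pairs. For the converse, suppose that $f$ satisfies both desiderata. Step 1 uses the ultrafilter method of Kirman and Sondermann (1972).

*Step 1: one expert determines the ancestor relation.* Say that a set $S$ of experts *wins* $(a,b)$ if the output on $\{a,b\}$ has $a\to b$ when the experts in $S$ have this edge and the others have no edge.

Take any profile on $\{a,b\}$ whose output has $a\to b$, and let $S$ be the set of experts with this edge. Give every expert an edge $b\to c$ to a third variable. By Unanimity and Stability, the output has $a\leadsto c$. Restricting to $\{a,c\}$ shows that $S$ wins $(a,c)$. Symmetrically, $S$ wins $(c,b)$. Repeating this argument shows that $S$ wins every ordered pair. Call such a set *winning*.

Conversely, suppose that the experts with $a\to b$ form a winning set. Let them insert $c$ on this edge, and let the others leave $c$ isolated. The output has $a\leadsto c\leadsto b$. Thus, on every profile, the output has $a\leadsto b$ if and only if the experts with $a\leadsto b$ form a winning set.

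The empty set is not winning, by Unanimity. If $S$ and $T$ are winning, so is $S\cap T$: give $S$ the edge $a\to b$ and $T$ the edge $b\to c$. Finally, give the two graphs of Example 4.1 to $S$ and its complement. The output has $A\leadsto B$ or $B\leadsto A$, so one of the two sets is winning.

Some singleton is therefore winning, since the complements of the singletons have empty intersection. Say that it is $\{1\}$. No set that omits 1 is winning, so every set that contains 1 is.

*Step 2: expert 1's bottlenecks are bottlenecks in the output.* Otherwise, there is a profile on $\{a,z,b\}$ in which expert 1 has $a\to z\to b$ and the output has $a\to b$. Add a fourth variable $a'$, giving expert 1 the edge $a'\to a$ and the others $a'\to z$. By Step 1, the output has a path from $a'$ to $a$ that avoids $z$. So the output on $\{a',z,b\}$ has $a'\to b$.

To this three-variable profile add a variable $b'$, giving expert 1 the edge $b\to b'$ and the others $z\to b'$. In the same way, the output on $\{a',z,b'\}$ has $a'\to b'$. But on this set every expert has the graph $a'\to z\to b'$, contradicting Unanimity.

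*Step 3: expert 1 determines the output on each proper subset $W$.* Take $z\in W$ and $z'\notin W$. Let expert 1 add the edge $z\to z'$ and transfer the original children of $z$ to $z'$. Let the others leave $z'$ isolated. By Lemma A.1, omitting $z$ from the output and omitting $z'$ give the same graph, up to renaming.

Omit $z$, and repeat the operation with the roles of $z$ and $z'$ exchanged. It follows that the output on $W$ does not change if each $G_j$ with $j\ne1$ is replaced by $G_j|(W-\{z\})$ together with an isolated $z$. Doing this for each $z\in W$ removes all edges of the other experts. So the output depends only on $G_1$. By Unanimity, it is $G_1$.

*Step 4: profiles on $\Omega$.* The output and $G_1$ have the same proper restrictions. Suppose that exactly one of them has the edge $a\to b$. Omitting any third variable $z$ shows that the other has $a\to z\to b$. So $a$ and $b$ are the first and last elements of their common ancestor relation. This determines $(a,b)$. The graphs therefore differ only in this edge, and the pair is invisible. This proves (a).

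For (b), return the common graph if all the experts agree. Otherwise, include $a\to b$ just when every expert has $a\leadsto b$. In both cases, the output's ancestor relation is the intersection of the experts' ancestor relations. Proper subsets have at most two variables, so both desiderata follow. ∎

## Appendix B. Proof of Theorem 5.2

Suppose that $f$ satisfies both desiderata. Call a mixed graph *saturated* if every two nodes are joined by a bidirected edge. Restrictions of saturated graphs are saturated. We obtain a graph rule by saturating a profile, applying $f$, and erasing the bidirected edges. This rule satisfies both desiderata, so by Theorem 4.3 it is a linear pool. Let $w$ be its weights.

Fix the profile on which we want to determine $f$. On a disjoint set $K$, take a saturated profile $\vec K$ whose directed parts are distinct. For any profile $\vec G$ on a set $V$ disjoint from $K$, let $G_i*K_i$ be the union of $G_i$ and $K_i$, with all bidirected edges between $V$ and $K$ added. It refines both $G_i$ and $K_i$, and its restriction to $W\cup K$ is $(G_i|W)*K_i$.

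For $w_i>0$, define $f_i(\vec G)$ to be $f(\vec G*\vec K)|V$, conditional on the output's restriction to $K$ having the directed part of $K_i$. These events have probabilities $w_i$. On profiles that avoid $K$, we thus have $f=\sum_iw_if_i$, and each $f_i$ satisfies both desiderata. On saturated profiles, $f_i$ returns a graph with the directed edges of $G_i$.

It suffices to show that $f_i(\vec G)=G_i$ always. Take $i=1$. In each step we refine the profile and write $H$ for the output of $f_1$ on the refinement. Our conclusions hold with probability 1, and Stability transfers them to the original profile. Each step is proved for all profiles, so it applies to the refinements used later.

*Step 1: the output has expert 1's ancestor relation, and retains her bottlenecks.* Given distinct $a,b\in V$, add variables $a'$ and $b'$. Give expert 1 the edges $a'\to a$, $a'\leftrightarrow a$, and $b\to b'$, and bidirected edges from $b'$ to all other nodes. Give the other experts bidirected edges from $a'$ and $b'$ to all other nodes. This refines $\vec G$.

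Every expert's restriction to $\{b,b'\}$ is saturated. So is every expert's restriction to $\{a',z,b'\}$, if $z$ is $a$ or a descendant of $a$ in $G_1$. On these sets, $H$ has expert 1's directed edges. In particular, $H$ has $a'\leadsto a$ and $b\leadsto b'$.

If $a\not\leadsto b$ in $G_1$, then $a'\not\leadsto b'$ in $H$, so $a\not\leadsto b$ in $H$. If $a\leadsto b$ in $G_1$, take $z=a$ and $z=b$. Then $H$ has a path from $a'$ to $b'$ that contains both $a$ and $b$. The previous case excludes $b\leadsto a$, so $a\leadsto b$.

Finally, let $z$ be a bottleneck for $(a,b)$ in $G_1$. Then it is one for $(a',b')$ in $H$. It is neither an ancestor of $a$ nor a descendant of $b$, so it is a bottleneck for $(a,b)$ in $H$.

*Step 2: the output has expert 1's directed edges.* Let $V'=\{v':v\in V\}$ be a set of new variables. *Split* $G_1$ by moving all arrowheads at each $v$, including those of bidirected edges, to $v'$, and then adding $v'\to v$. The split graph refines $G_1$. Give each other expert the disjoint union of her graph and the split graph's restriction to $V'$.

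The experts now agree on $V'$, so the directed part of $H|V'$ is a copy of that of $G_1$. By Lemma A.1, $v'\to v$ is the only directed edge of $H$ out of $v'$ or into $v$. So $H|V$ and $H|V'$ have the same directed part, up to renaming.

*Step 3: the output has expert 1's bidirected edges.* If $G_1$ has $u\leftrightarrow v$, give expert 1 a new common parent of $u$ and $v$, and let the others leave it isolated. By Step 2, $H$ has this common parent. So $H|V$ has $u\leftrightarrow v$.

*Step 4: the output has no other bidirected edges.* Let $\mathrm{fam}(u)$ consist of $u$ and its parents in $G_1$. Insert a new node on each directed edge of $G_1$, and let the others leave these nodes isolated. This is a refinement, after which the families of two distinct nodes share at most one node. So we may assume that $G_1$ has this property.

Suppose that $G_1$ lacks $u\leftrightarrow v$, and put $Z=\mathrm{fam}(u)\cap\mathrm{fam}(v)$. Obtain $G^+$ by splitting $G_1$ and adding two new sinks, with edges $u\to\hat u$ and $v\to\hat v$. Let $W=V'\cup Z\cup\{\hat u,\hat v\}$ and $L=G^+|W$.

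Give $G^+$ to expert 1, and give each other expert $j$ the union of $G_j$ and $L$. These two graphs share at most one node, so their union is acyclic and refines both. By Unanimity, $H|W=L$. By Step 2, $H$ has the directed edges of $G^+$, so the sets $T_x$ for $x\in W$ are the same in both graphs.

Let $B_u=\{u',u,\hat u\}\cap W$ and $A_u=\bigcup_{x\in B_u}T_x$, and define $B_v$ and $A_v$ likewise. Then
$$\{u',u\}\subseteq A_u\subseteq B_u\cup(\mathrm{fam}(u)-Z),$$
and similarly for $v$. So $A_u$ and $A_v$ are disjoint. The bidirected edges of $G^+$ join only primed nodes, and the only primed nodes in these sets are $u'$ and $v'$. Hence $G^+$ has no bidirected edge between $A_u$ and $A_v$.

It follows that $L$ has no bidirected edge between $B_u$ and $B_v$, and so $H$ has none between $A_u$ and $A_v$. In particular, $H$ has none between $\{u',u\}$ and $\{v',v\}$. Thus $H|V$ lacks $u\leftrightarrow v$. ∎

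## References

Alrajeh, D., Chockler, H., Halpern, J.Y., 2020. Combining experts' causal judgments. *Artificial Intelligence* 288. arXiv:2005.10180.

Arrow, K.J., 1963. *Social Choice and Individual Values*, 2nd ed. Wiley.

Barberà, S., Sonnenschein, H., 1978. Preference aggregation with randomized social orderings. *Journal of Economic Theory* 18, 244–254.

Barthélemy, J.-P., McMorris, F.R., Powers, R.C., 1992. Dictatorial consensus functions on n-trees. *Mathematical Social Sciences* 25, 59–64.

Bongers, S., Forré, P., Peters, J., Mooij, J.M., 2021. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49, 2885–2915.

Bradley, R., Dietrich, F., List, C., 2014. Aggregating causal judgments. *Philosophy of Science* 81, 491–515.

Bryant, D., Francis, A., Steel, M., 2017. Can we "future-proof" consensus trees? *Systematic Biology* 66, 611–619.

Endriss, U., Grandi, U., 2017. Graph aggregation. *Artificial Intelligence* 245, 86–114.

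Friedenberg, M., Halpern, J.Y., 2018. Combining the causal judgments of experts with possibly different focus areas. In: *Proceedings of KR 2018*. arXiv:2005.10131.

Genest, C., Zidek, J.V., 1986. Combining probability distributions: a critique and an annotated bibliography. *Statistical Science* 1, 114–135.

Halpern, J.Y., Pearl, J., 2005. Causes and explanations: a structural-model approach. Part I: Causes. *British Journal for the Philosophy of Science* 56, 843–887.

Kirman, A.P., Sondermann, D., 1972. Arrow's theorem, many agents, and invisible dictators. *Journal of Economic Theory* 5, 267–277.

McConway, K.J., 1981. Marginalization and linear opinion pools. *Journal of the American Statistical Association* 76, 410–414.

Pennock, D.M., Wellman, M.P., 1999. Graphical representations of consensus belief. In: *Proceedings of UAI 1999*. arXiv:1301.6732.

Richardson, T.S., Evans, R.J., Robins, J.M., Shpitser, I., 2023. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics* 51, 334–361.

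Szegedy, M., Xu, Y., 2015. Impossibility theorems and the universal algebraic toolkit. arXiv preprint.

Verma, T., Pearl, J., 1990. Equivalence and synthesis of causal models. In: *Proceedings of UAI 1990*.

Zennaro, F.M., Ivanovska, M., 2018. Pooling of causal models under counterfactual fairness via causal judgement aggregation. arXiv preprint.
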